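# ON THE DUALITY BETWEEN MAXIMUM GROWTH RATES AND MINIMUM INFORMATION RATES IN VON NEUMANN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a normal state on an arbitrary von Neumann algebra, and let $\mathcal Q$ be a nonempty convex family of positive operators, possibly unbounded or infinite, with spectral projections in the algebra. We prove, with no further assumption, that the convex corner generated by $\mathcal Q$ contains an essentially unique solution $q^*$ of the Karush-Kuhn-Tucker conditions for maximizing $P(\log q)$. If the maximum growth exponent is not $-\infty$, then $q^*$ attains it, and it equals the minimum measured relative entropy of $P$ over the polar family. The minimum is attained by the weight $\int_0^\infty (q^*+t)^{-1}P(q^*+t)^{-1}dt$. The minimax identity of Algoet and the numeraire of Larsson, Ramdas and Ruf are commutative special cases. We also treat a convex family of states, each with finite information relative to a convex family of subnormalized functionals. Finally, if the measured relative entropy with respect to a subnormalized functional is $w$, then the Umegaki-Araki relative entropy exceeds it by at most $\log(w+13)$, and the largest possible excess is $\log w+3-2\log 2\pi+o(1)$ as $w\to\infty$. Hence maximum growth rates equal minimum relative entropy rates along every sequence of convex families that contain the identity.

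**Key words:** log-optimum selection, numeraire, reverse information projection, convex corner, minimax theorem, von Neumann algebra, measured relative entropy, complex interpolation.

## I. INTRODUCTION

Let $P$ be a normal state on a von Neumann algebra $\mathcal A$. By a *selection* we mean a positive operator $q$, possibly unbounded or infinite, whose spectral projections lie in $\mathcal A$. A gambler who holds $q$ measures it, and his capital is multiplied by the outcome. On independent copies of the system his growth exponent is
$$W_q(P)=P(\log q),$$
which we set to $-\infty$ if the negative part of $\log q$ has infinite mean. Odds are posted as a weight $m$, and $q$ is affordable if $m(q)\le1$. Following Algoet [1], we define information as the best affordable growth exponent:
$$I_m(P)=\sup\{W_q(P):m(q)\le 1\}.$$
For a state $m$ this is the measured relative entropy [9] [6]. For families of selections and weights let
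$$W_{\mathcal Q}(P)=\sup_{q\in\mathcal Q}W_q(P),\qquad I_{\mathcal M}(P)=\inf_{m\in\mathcal M}I_m(P).$$
The polar $\mathcal M(\mathcal Q)$ consists of the weights under which all of $\mathcal Q$ is affordable. The polar $\mathcal Q(\mathcal M)$ is defined symmetrically, and $\hat{\mathcal Q}=\mathcal Q(\mathcal M(\mathcal Q))$ is the convex corner generated by $\mathcal Q$.

Suppose first that $\mathcal A$ is commutative. Algoet [1, Theorem 15] proved that
$$W_{\mathcal Q}(P)=I_{\mathcal M(\mathcal Q)}(P)\tag{1}$$
when $\mathcal Q$ is convex and the left side is finite. The optimizers satisfy the Karush-Kuhn-Tucker (KKT) conditions of Bell and Cover [3], and they give a factorization $dP=q^*dm^*$ of the kind found by Lozanovskii [24]. Kardaras [20] solved the KKT conditions without finiteness, for closed convex sets that are bounded in probability. Building on [14] [22], Larsson, Ramdas and Ruf [23] obtained $q^*$, $m^*$ and (1) for the polar of an arbitrary family of probability measures. They call $q^*$ the numeraire and $m^*$ the reverse information projection. Ram, Larsson, Ruf and Ramdas [27] have since replaced $P$ by a family of distributions.

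For matrices, convex corners and their entropies were studied by Boreland, Todorov and Winter [7]. Minimax theorems for the measured relative entropy appear in [8] [5], and Fang, Fawzi and Fawzi [11] express the value through the polar family as in (1). In infinite dimension, Hiai [17] gives a variational formula for a single pair of functionals, and Ferrari, Lami, Theurer and Plenio [12] give one for the family of classical bosonic states. These formulas are suprema over bounded operators, and such suprema need not be attained.

We carry the identity, both optimizers and the factorization over to every von Neumann algebra. The place of $dP/q$ is taken by the weight
$$m_q(a)=\int_0^\infty P\big((q+t)^{-1}a\,(q+t)^{-1}\big)\,dt,\qquad a\in\mathcal A_+ .\tag{2}$$
For every nonempty convex $\mathcal Q$ we find an essentially unique $q^*\in\hat{\mathcal Q}$ that satisfies the KKT conditions
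$$m_{q^*}(q)\le m_{q^*}(q^*)\qquad\text{for all }q\in\hat{\mathcal Q}.\tag{3}$$
If $W_{\mathcal Q}(P)>-\infty$, then (1) holds, and its two sides are attained by $q^*$ and $m^*=m_{q^*}$. The common value may be $+\infty$. The algebra need not have a trace, the state need not be faithful, and neither family need be compact. For invertible matrices, (2) can be solved for the density matrix of $P$, and the factorization reads
$$P=\int_0^1 (q^*)^s\,m^*\,(q^*)^{1-s}\,ds .$$

One may ask what becomes of (1) if information is measured by the Umegaki-Araki relative entropy $S_m(P)$. The factorization answers this question. If $m(1)\le1$, then
$$I_m(P)\le S_m(P)\le I_m(P)+\log\big(I_m(P)+13\big),$$
and we determine the largest gap up to $o(1)$ as $I_m(P)\to\infty$. The customary comparison by pinching, which goes back to Hiai and Petz [18], depends on the spectrum of $m$. It gives equal rates in finite dimension under symmetry assumptions such as permutation invariance [5]. Our bound needs neither restriction.

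The paper is arranged as follows. Section II expresses growth exponents through quadratic forms and provides a substitute for almost sure convergence. Section III solves the KKT conditions. Section IV proves the minimax property, first for one state and then, under a finiteness assumption, for a convex family of states. Section V makes the comparison with relative entropy. Logarithms are natural.

## II. GROWTH EXPONENTS OF POSITIVE OPERATORS

### A. Selections and weights

We let $\mathcal A$ act on a Hilbert space $H$ in such a way that every normal positive functional is a vector functional. Tensoring any faithful normal representation with $\ell^2$ achieves this. Write $P=\langle\xi,\cdot\,\xi\rangle$, where $\|\xi\|=1$.

Formally, a selection $q$ is a spectral measure $e$ on $[0,\infty]$ with values in $\mathcal A$. We put
$$f(q)=\int f\,de,\qquad q[\zeta]=\int x\,\langle\zeta,e(dx)\zeta\rangle\in[0,\infty].$$
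Selections form the extended positive cone of Haagerup [16]. By the representation theorem for closed forms, the functions $q[\cdot]$ are exactly the lower semicontinuous functions $\psi:H\to[0,\infty]$ that satisfy $\psi(c\zeta)=|c|^2\psi(\zeta)$, obey the parallelogram law, and are invariant under the unitaries of the commutant of $\mathcal A$. Selections are added and ordered through their forms.

A *weight* is a sum $m=\sum_j\langle\zeta_j,\cdot\,\zeta_j\rangle$ of any family of normal positive functionals. These are the normal weights [15]. We set $m(q)=\sum_jq[\zeta_j]=\sup_k m(q\wedge k)$. A convex corner contains every selection that lies below one of its members.

### B. Resolvent vectors

For $t>0$ let
$$\eta^q_t=(q+t)^{-1}\xi,\qquad \ell_q(t)=\frac1{1+t}-\langle\xi,\eta^q_t\rangle .$$
On compact subintervals of $(0,\infty)$ these functions of $t$ are bounded and Lipschitz, uniformly in $q$. For an interval $J$ let $W^J_q=\int_J\ell_q(t)\,dt$. Tonelli's theorem gives
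$$W_q^{(0,1]}=P\Big(\log\frac{2q}{q+1}\Big)\le\log2,\qquad W_q^{[1,\infty)}=P\Big(\log\frac{q+1}2\Big)\ge-\log 2 .$$
Thus $W_q(P)>-\infty$ exactly when $\ell_q$ is integrable near $0$, and in that case $W_q(P)=\int_0^\infty\ell_q\,dt$.

Formula (2) defines a weight, since the integral over each compact interval is a normal functional. We have
$$m_q(q')=\int_0^\infty q'[\eta^q_t]\,dt,\qquad m_q(q)=P(0<q<\infty)\le1,\qquad m_{cq}=m_q/c\quad(c>0).$$

Completing the square gives, for every $\zeta\in H$,
$$(q+t)[\zeta]-2\,\mathrm{Re}\langle\xi,\zeta\rangle+\langle\xi,\eta^q_t\rangle=(q+t)[\zeta-\eta^q_t].\tag{4}$$
Both sides are infinite if $q[\zeta]=\infty$. In particular,
$$\langle\xi,\eta^q_t\rangle=(q+t)[\eta^q_t]=\max_\zeta\big\{2\,\mathrm{Re}\langle\xi,\zeta\rangle-(q+t)[\zeta]\big\},\tag{5}$$
so $\ell_q(t)$ is increasing and concave in $q$. Treating the logarithm through such quadratic problems is an idea of Pusz and Woronowicz [26] and Kosaki [21].

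**Lemma 1.** *For any selections $q,r$ and any $t>0$,*
$$\ell_q(t)-\ell_r(t)+t\|\eta^q_t-\eta^r_t\|^2\le q[\eta^r_t]-r[\eta^r_t].\tag{6}$$
*If $W_r(P)$ is finite and $W_q(P)>-\infty$, then*
$$W_q(P)-W_r(P)+\int_0^\infty t\|\eta^q_t-\eta^r_t\|^2dt\le m_r(q)-1.\tag{7}$$
*Consequently $I_{m_r}(P)=W_r(P)$ whenever $W_r(P)$ is finite.*

**Proof:** Put $\zeta=\eta^r_t$ in (4) and use $\langle\xi,\eta^r_t\rangle=(r+t)[\eta^r_t]$. This gives (6). If $W_r(P)$ is finite then $m_r(r)=1$, and integration gives (7). By (7), no $q$ with $m_r(q)\le1$ has a larger growth exponent than $r$. ∎

### C. Information and measurement

We recall why general measurements do not help the gambler [6] [17]. Suppose he uses a positive operator valued measure $E$ in $\mathcal A$ and a payoff $f\ge0$. The selection $q[\zeta]=\int f\,d\langle\zeta,E\zeta\rangle$ has the same price under every weight. Apply (5) in a Naimark dilation of $E$, and then restrict $\zeta$ to $H$. The result is
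$$\langle\xi,\eta^q_t\rangle\le\int(f+t)^{-1}d(P\circ E),$$
whence $W_q(P)\ge\int\log f\,d(P\circ E)$. Therefore $I_m(P)$ is the supremum over all measurements $E$ of the classical information of $P\circ E$ relative to $m\circ E$.

### D. Limits of selections

The commutative proofs extract almost surely convergent sequences. We use instead the regular part of a quadratic form, a notion due to Simon [28].

**Lemma 2.** *Let $(q_i)$ be a net of selections, and let $\lim$ denote the limit along an ultrafilter that contains its tails. There is a selection $q$ such that*
$$m(q)\le\lim m(q_i),\qquad W^J_q\ge\lim W^J_{q_i}$$
*for every weight $m$, every normal state $P$ and every compact interval $J\subset(0,\infty)$. In particular, $q$ belongs to any convex corner that contains the net.*

**Proof:** Let $\psi(\zeta)=\lim q_i[\zeta]$, and let $\bar\psi$ be its largest lower semicontinuous minorant. Homogeneity and unitary invariance pass to $\bar\psi$, and so does the inequality
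$$\bar\psi(\zeta+\zeta')+\bar\psi(\zeta-\zeta')\le2\bar\psi(\zeta)+2\bar\psi(\zeta').$$
Applying this to $(\zeta\pm\zeta')/2$ gives the reverse inequality. Hence $\bar\psi=q[\cdot]$ for a selection $q$. The assertion about $m$ follows from $\bar\psi\le\psi$, first for finite sums of vector functionals and then for all sums.

The other terms in (5) are continuous in $\zeta$, so the supremum there is unchanged if $\bar\psi$ is replaced by $\psi$. Thus $\langle\xi,\eta^q_t\rangle\le\lim\langle\xi,\eta^{q_i}_t\rangle$. The limit on the right is uniform on $J$ by equicontinuity, so we may integrate. ∎

We shall also use Fan's minimax theorem [10]. If $K$ is compact and convex, $C$ is convex, and $\Lambda:C\times K\to\mathbb R$ is concave in the first variable and convex and lower semicontinuous in the second, then $\sup_C\min_K\Lambda=\min_K\sup_C\Lambda$.

## III. LOG-OPTIMUM SELECTIONS

Throughout this section $\mathcal Q$ is a nonempty convex family of selections. We call $q^*\in\hat{\mathcal Q}$ *log-optimum* if it satisfies (3). As in [23], we approximate the logarithm by bounded functions and pass to the limit in the first order conditions. There the passage rests on the pointwise convexity of the marginal utility. Here we prove that the resolvent vectors converge in norm.

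### A. The truncated problem

**Lemma 3.** *Let $J\subset(0,\infty)$ be a compact interval. There is $r\in\hat{\mathcal Q}$ such that*
$$W^J_r=\sup_{q\in\mathcal Q}W^J_q=\sup_{q\in\hat{\mathcal Q}}W^J_q$$
*and*
$$\int_Jq[\eta^r_t]\,dt\le\int_Jr[\eta^r_t]\,dt\le1\qquad\text{for all }q\in\hat{\mathcal Q}.\tag{8}$$

**Proof:** Let $C$ be the convex set of those $a\in\mathcal A_+$ that lie below a member of $\mathcal Q$. Let $K$ be the weakly compact convex set of those $\zeta\in L^2(J;H)$ with $\|\zeta_t\|\le1/t$ almost everywhere. Define
$$\Lambda(q,\zeta)=\int_J\Big\{\frac1{1+t}+(q+t)[\zeta_t]-2\,\mathrm{Re}\langle\xi,\zeta_t\rangle\Big\}dt=W^J_q+\int_J(q+t)[\zeta_t-\eta^q_t]\,dt,$$
where the second expression comes from (4). The unique minimizer of $\Lambda(q,\cdot)$ is $\eta^q\in K$, and the minimum is $W^J_q$. Fan's theorem on $C\times K$ provides $\zeta^*\in K$ with
$$\sup_{a\in C}\Lambda(a,\zeta^*)=\sup_{a\in C}W^J_a=:v .$$

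The normal functional $\nu(a)=\int_Ja[\zeta^*_t]\,dt$ has the same supremum on $C$ and on $\mathcal Q$, because $q\wedge k$ increases to $q$. Its supremum on $\hat{\mathcal Q}$ is no larger: if $\nu\le c$ on $\mathcal Q$ with $c>0$, then $\nu/c\in\mathcal M(\mathcal Q)$. Therefore
$$W^J_q\le\Lambda(q,\zeta^*)\le v\qquad\text{for all }q\in\hat{\mathcal Q}.$$
Since $W^J_q$ is increasing in $q$, both suprema in the lemma equal $v$.

Lemma 2, applied to a maximizing sequence, gives $r\in\hat{\mathcal Q}$ with $W^J_r\ge v$. This forces $\zeta^*=\eta^r$. Hence $\Lambda(q,\eta^r)\le v=\Lambda(r,\eta^r)$ on $\hat{\mathcal Q}$, which is (8). ∎

For $n\ge2$ let $J_n=[1/n,n]$. Let $q_n$ be a selection given by Lemma 3 for $J_n$, and write $\eta^n=\eta^{q_n}$. The next lemma says that the integral on the right of (8) loses no mass at $t=0$ or $t=\infty$.

**Lemma 4.** *As $j\to\infty$,*
$$\tau_j:=\sup_{n>j}\int_{J_n\setminus J_j}q_n[\eta^n_t]\,dt\to0 .$$

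**Proof:** We begin with the interval $[j,n]$. Let $\sigma(\zeta)=\sup_{q\in\hat{\mathcal Q}}q[\zeta]$, and let $D$ be the linear subspace on which $\sigma$ is finite. By (8) and Jensen's inequality, the average of $\eta^n_t$ over any subinterval of $J_n$ lies in $D$. By continuity, $\eta^n_t\in\bar D$ for every $t\in J_n$. Now
$$\int_j^nq_n[\eta^n_t]\,dt=\langle\xi,g(q_n)\xi\rangle,\qquad g(x)=\frac n{x+n}-\frac j{x+j}.$$
Here $0\le g(x)\le\min(1,x/j)$, and $g(q_n)\xi=n\eta^n_n-j\eta^n_j$ lies in $\bar D$. Let $\xi'$ be the projection of $\xi$ on $\bar D$. For every $\zeta\in D$,
$$\langle\xi,g(q_n)\xi\rangle=\langle\xi',g(q_n)\xi\rangle\le\|\xi'-\zeta\|+\|g(q_n)\zeta\|\le\|\xi'-\zeta\|+\sqrt{\sigma(\zeta)/j}.$$
This bound does not involve $n$. Let $j\to\infty$ and then $\zeta\to\xi'$.

For the interval $[1/n,1/j]$, let $N$ be the common kernel of the members of $\hat{\mathcal Q}$, and let $\xi''$ be the projection of $\xi$ on $N^\perp$. Since $q$ and $q\wedge1$ have the same kernel, the ranges of the bounded members of $\hat{\mathcal Q}$ span a dense subspace of $N^\perp$. Put
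$$h(x)=j\int_{1/j}^{2/j}\frac t{x+t}\,dt,\qquad u=h(q_n)\xi=j\int_{1/j}^{2/j}t\,\eta^n_t\,dt .$$
The function $x\mapsto\int_{1/n}^{1/j}x(x+t)^{-2}dt$ vanishes at $0$ and is at most $h(x)$. The vector $\xi-\xi''$ lies in the kernel of $q_n$. Hence
$$\int_{1/n}^{1/j}q_n[\eta^n_t]\,dt\le\langle\xi'',h(q_n)\xi''\rangle=\langle\xi'',u\rangle .$$
We have $\|u\|\le1$. Jensen's inequality and (8) give $\gamma[u]\le4/j$ for every $\gamma\in\hat{\mathcal Q}$. If $\zeta=\sum_i\gamma_i\zeta_i$ is a finite sum with bounded $\gamma_i\in\hat{\mathcal Q}$, the Cauchy-Schwarz inequality yields
$$\langle\xi'',u\rangle\le\|\xi''-\zeta\|+\frac2{\sqrt j}\sum_i\gamma_i[\zeta_i]^{1/2}.$$
Let $j\to\infty$ and then $\zeta\to\xi''$. ∎

### B. Existence and uniqueness

**Theorem 1.** *Let $P$ be a normal state on a von Neumann algebra, and let $\mathcal Q$ be a nonempty convex family of selections.*

*(a). There is a log-optimum $q^*\in\hat{\mathcal Q}$, and $m^*=m_{q^*}$ belongs to $\mathcal M(\mathcal Q)$.*

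*(b). If $r$ is also log-optimum, then $f(r)\xi=f(q^*)\xi$ for every bounded Borel function $f$ on $[0,\infty]$. Thus $m^*$ and the distribution of $q^*$ under $P$ are unique, and $q^*$ is unique if $P$ is faithful.*

*(c). There is a sequence $r_k\in\mathcal Q$ such that $(r_k+t)^{-1}\xi\to(q^*+t)^{-1}\xi$ in norm for every $t>0$.*

**Proof of (a):** Apply Lemma 2 to the sequence $(q_n)$ to obtain $q^*\in\hat{\mathcal Q}$, and write $\eta^*=\eta^{q^*}$. For $n>j$ and $q\in\hat{\mathcal Q}$, (8) implies
$$\int_{J_j}q[\eta^n_t]\,dt\le\int_{J_j}q_n[\eta^n_t]\,dt+\tau_j .\tag{9}$$
Take $q=q^*$ and combine this with (6):
$$W^{J_j}_{q^*}-W^{J_j}_{q_n}+\int_{J_j}t\|\eta^*_t-\eta^n_t\|^2dt\le\tau_j .$$
By Lemma 2, the limit of the integral along the ultrafilter is at most $\tau_j$. That limit is nondecreasing in $j$, while $\tau_j\to0$. So it vanishes for every $j$, and $\eta^n\to\eta^*$ in $L^2(J_j;H)$ along the ultrafilter.

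Since $q_n[\eta^n_t]=\langle\xi,\eta^n_t\rangle-t\|\eta^n_t\|^2$, we may now pass to the limit in (9) when $q$ is bounded:
$$\int_{J_j}q[\eta^*_t]\,dt\le\int_{J_j}q^*[\eta^*_t]\,dt+\tau_j .$$
Letting $j\to\infty$ proves (3) for bounded $q\in\hat{\mathcal Q}$. Monotone convergence extends it to all of $\hat{\mathcal Q}$. Finally, $m^*(q^*)\le1$, so $m^*\in\mathcal M(\mathcal Q)$.

**Proof of (b):** Add (6) for the pair $(q^*,r)$ to (6) for the pair $(r,q^*)$, and integrate:
$$2\int_0^\infty t\|\eta^*_t-\eta^r_t\|^2dt\le[m_r(q^*)-m_r(r)]+[m^*(r)-m^*(q^*)]\le0 .$$
Thus $\eta^r_t=\eta^*_t$ for all $t$. The constants and the functions $(x+t)^{-1}$ span a dense subspace of $C[0,\infty]$, so the two spectral measures agree when applied to $\xi$.

**Proof of (c):** By Lemma 3 we can choose $q'_n\in\mathcal Q$ with $W^{J_n}_{q'_n}\ge W^{J_n}_{q_n}-1/n$. Then (6) and (8) give
$$\int_{J_n}t\|\eta^{q'_n}_t-\eta^n_t\|^2dt\le1/n.$$
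By the proof of (a), a subsequence of $\eta^{q'_n}$ converges to $\eta^*$ in every $L^2(J_j;H)$. Equicontinuity makes the convergence pointwise in $t$. ∎

## IV. THE MINIMAX PROPERTY

### A. A single state

**Theorem 2.** *Let $P$ be a normal state on a von Neumann algebra, and let $\mathcal Q$ be a convex family of selections with $W_{\mathcal Q}(P)>-\infty$. Let $q^*$ and $m^*$ be as in Theorem 1. Then*
$$W_{\mathcal Q}(P)=W_{q^*}(P)=I_{m^*}(P)=I_{\mathcal M(\mathcal Q)}(P)\in(-\infty,\infty].\tag{10}$$
*If this value is finite, then every $q\in\hat{\mathcal Q}$ satisfies*
$$\int_0^\infty t\,\big\|(q+t)^{-1}\xi-(q^*+t)^{-1}\xi\big\|^2dt\le W_{\mathcal Q}(P)-W_q(P),\tag{11}$$
*and a weight $m\in\mathcal M(\mathcal Q)$ attains the minimum information if and only if $m\ge m^*$.*

**Proof:** Choose $\gamma\in\mathcal Q$ with $W_\gamma(P)>-\infty$. By (6) and (3), $W^{[\delta,1]}_{q^*}\ge W^{[\delta,1]}_\gamma-1$ for $0<\delta<1$. Hence $W_{q^*}(P)>-\infty$.

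We next show that $W_{\mathcal Q}(P)\ge W_{q^*}(P)$. Up to an additive constant, $W^{J_n}_q$ is the mean of $\log\frac{q+1/n}{q+n}$. It follows that $W^{J_n}_{cq}\ge W^{J_n}_q+\log c$ for $0<c<1$. Let $q\in\mathcal Q$ and $0<\epsilon<1$. The selection $(1-\epsilon)q+\epsilon\gamma$ belongs to $\mathcal Q$ and dominates each of $\epsilon\gamma$, $(1-\epsilon)q$ and $0$. Using these three minorants on three ranges of $t$, we obtain
$$W_{\mathcal Q}(P)\ge W^{(0,1/n]}_{\epsilon\gamma}+W^{J_n}_q+\log(1-\epsilon)-\log(1+1/n).$$
By Lemma 3, the supremum of $W^{J_n}_q$ over $\mathcal Q$ is at least $W^{J_n}_{q^*}$. Let $n\to\infty$ and then $\epsilon\to0$. This proves the first inequality in the chain
$$W_{q^*}(P)\le W_{\mathcal Q}(P)\le I_{\mathcal M(\mathcal Q)}(P)\le I_{m^*}(P)\le W_{q^*}(P).$$
The second holds by the definition of information, and the third because $m^*\in\mathcal M(\mathcal Q)$. The last is trivial if $W_{q^*}(P)=\infty$ and follows from Lemma 1 otherwise. This proves (10).

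Suppose the value is finite. Then (11) follows from (7). If $m\ge m^*$, then $I_m(P)\le I_{m^*}(P)$. Conversely, let $m\in\mathcal M(\mathcal Q)$ attain the minimum. Then $q^*$ maximizes the growth exponent in the corner $\mathcal Q(m)$. By (11) for that corner, $q^*$ has the same resolvent vectors as its log-optimum member. Hence $m^*(q)\le1$ whenever $m(q)\le1$, and homogeneity gives $m^*\le m$. ∎

The spectral measurement of $q^*$ and the weight $m^*$ form a saddle point. This one measurement yields classical information at least $W_{\mathcal Q}(P)$ against every weight in the polar family. By Section II.C, no measurement yields more against $m^*$. In particular, the measured relative entropy of two normal states is always attained by a projection valued measurement.

To recover the commutative theory, take $\mathcal A=L^\infty(P)$ and let $\mathcal Q$ consist of the equivalence classes of a convex family of functions. Then $dm_q=dP/q$, and (10) is Algoet's identity, with the value $+\infty$ now allowed. Suppose the family is the polar of a set of probability measures, dominated or not. Theorem 1(c) gives members that converge to $q^*$ in probability. By Fatou's lemma, the lower limit of an almost surely convergent subsequence is again a member. It satisfies (3), and it is the numeraire of [23].

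### B. A convex family of states

Now the weights are given first, and the state is only known to lie in a convex set. Neither set is assumed to be closed.

**Theorem 3.** *Let $\mathcal P$ be a nonempty convex family of normal states, and let $\mathcal M$ be a convex family of normal positive functionals with $m(1)\le1$. Suppose $I_{\mathcal M}(P)<\infty$ for each $P\in\mathcal P$. Then*
$$\max_{q\in\mathcal Q(\mathcal M)}\ \inf_{P\in\mathcal P}W_q(P)=\inf_{P\in\mathcal P}\ \inf_{m\in\mathcal M}I_m(P).$$

**Proof:** Let $V\in[0,\infty)$ be the right side. No selection in $\mathcal Q(\mathcal M)$ can guarantee more than $V$, so it suffices to construct one that guarantees $V$.

For invertible $a\in\mathcal A_+$ let $\Phi(a;P,m)=P(\log a)+1-m(a)$. We have
$$I_m(P)=\sup_a\Phi(a;P,m).$$
One inequality follows by rescaling $a$ and using $\log s\le s-1$. The other follows by approximating an affordable $q$ with $(q\wedge k)+1/k$.

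Let $Z$ be the set of pairs $(P,m)\in\mathcal P\times\mathcal M$ with $I_m(P)<\infty$. Given a nonempty finite $F\subseteq Z$ and $\epsilon>0$, apply Fan's theorem to the simplex of mixtures of $F$. It provides $a$ with $\Phi(a;\cdot)\ge V-\epsilon$ on $F$. These operators form a net $(a_i)$ indexed by $i=(F,\epsilon)$. Let $q$ be the selection that Lemma 2 associates with this net.

Fix $(P,m)\in Z$. Since $P(\log a_i)\le I_m(P)+\log m(a_i)$, the numbers $m(a_i)$ are eventually bounded by some $L$. Hence $m(q)\le L$. Let $r$ be log-optimum in $\mathcal Q(m)$ under $P$. By Theorem 2, $W_r(P)$ is finite and $m_r\le m$. For $c>0$, inequality (6) at $cr$ shows that
$$W^{[n,\infty)}_{q'}\le W^{[n,\infty)}_{cr}+L/c\qquad\text{whenever }m(q')\le L .\tag{12}$$
Also $W^{(0,1/n]}_{a_i}\le1/n$. Applying (12) to $a_i$ and using Lemma 2, we get
$$V\le W^{J_n}_q+\frac1n+W^{[n,\infty)}_{cr}+\frac Lc+1-m(q).$$
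By (12) applied to $q$, the numbers $W^{J_n}_q$ converge to $W_q(P)$, and $W_q(P)<\infty$. Let $n\to\infty$ and then $c\to\infty$. We find that $W_q(P)$ is finite and
$$W_q(P)+1-m(q)\ge V.\tag{13}$$

Each $P\in\mathcal P$ has a partner $m_P$ with $(P,m_P)\in Z$. For any $m\in\mathcal M$ and $0<\epsilon<1$, the pair $(P,(1-\epsilon)m+\epsilon m_P)$ also lies in $Z$. Letting $\epsilon\to0$ extends (13) to all of $\mathcal P\times\mathcal M$.

Therefore $s=\sup_{m\in\mathcal M}m(q)$ is finite. It is positive, for otherwise every multiple of $q$ would be affordable under $m_P$. The selection $q/s$ belongs to $\mathcal Q(\mathcal M)$, and
$$W_{q/s}(P)=W_q(P)-\log s\ge W_q(P)+1-s\ge V$$
for every $P\in\mathcal P$. ∎

When $\mathcal P$ is a single state, this is the analogue of part (b) of Algoet's theorem for subnormalized families. When $\mathcal A$ is commutative and $\mathcal M$ is a single state, the identity is proved in [27], and Example 5.2 there shows that the finiteness assumption cannot simply be omitted. The main theorem of [27], on bounded measurable selections and finitely additive measures, is a different statement and is not contained in Theorem 3.

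## V. COMPARISON WITH RELATIVE ENTROPY

Let $S_m(P)$ be Araki's relative entropy of $P$ with respect to a normal positive functional $m$. We use the following standard facts [2] [25]. It does not increase when $m$ is increased, or when both functionals are restricted to a von Neumann subalgebra. On a commutative algebra it is the classical information. On the algebra of all bounded operators, for the vector state $\xi$ and a functional with density operator $B$, it equals $-\langle\xi,\log B\,\xi\rangle$.

### A. An interpolation inequality

Let $\beta(y)=\frac\pi2\cosh^{-2}(\pi y)$, a probability density on the real line. The substitution $v=\tanh\pi y$ gives
$$\int\beta(y)\log\cosh(\pi y)\,dy=1-\log2,\qquad\int\beta(y)\,\pi|y|\,dy=\log2 .\tag{14}$$
The next lemma is obtained by the method of Sutter, Berta and Tomamichel [29].

**Lemma 5.** *Let $A$ be a bounded positive invertible operator, and let $\phi$ be a positive self-adjoint operator with trivial kernel. Let $\xi$ be a unit vector under which $\phi$ and $|\log\phi|$ have finite mean. Then*
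$$\langle\xi,\log A\,\xi\rangle+\langle\xi,\log\phi\,\xi\rangle\le\int\beta(y)\log A[\phi^{1/2+iy}\xi]\,dy .$$

**Proof:** The function $f(z)=\langle\xi,A^z\phi^z\xi\rangle$ is bounded and continuous on the strip $0\le\mathrm{Re}\,z\le1/2$ and analytic inside. It satisfies $|f(iy)|\le1$ and $|f(\frac12+iy)|^2\le A[\phi^{1/2+iy}\xi]$. Hirschman's three lines inequality [19] bounds $\log|f|$ by the Poisson integral of its boundary values. For $0<\theta<1/2$ it yields
$$\frac{\log|f(\theta)|}\theta\le\int\frac{\sin2\pi\theta}{2\theta(\cosh2\pi y+\cos2\pi\theta)}\,\log A[\phi^{1/2+iy}\xi]\,dy .$$
As $\theta\downarrow0$, the kernel converges to $\beta$ in $L^1$, and the logarithm in the integral is a bounded function of $y$. Moreover,
$$f(\theta)-1=\langle(A^\theta-1)\xi,\phi^\theta\xi\rangle+\langle\xi,(\phi^\theta-1)\xi\rangle .$$
Since $\log x\le(x^\theta-1)/\theta\le x-1$, dominated convergence shows that $\theta^{-1}\log|f(\theta)|$ tends to the left side of the asserted inequality. ∎

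### B. The largest possible gap

Let $G(w)$ be the supremum of $S_m(P)-I_m(P)$ over all von Neumann algebras, all normal states $P$, and all normal positive functionals $m$ with $m(1)\le1$ and $I_m(P)=w$.

**Theorem 4.** *For every normal state $P$ and every normal positive functional $m$ with $m(1)\le1$,*
$$I_m(P)\le S_m(P)\le I_m(P)+\log\big(I_m(P)+13\big).\tag{15}$$
*Furthermore,*
$$G(w)=\log w+3-2\log2\pi+o(1)\qquad\text{as }w\to\infty .\tag{16}$$

**Proof of (15) and of the upper bound in (16):** If $m(q)\le1$, restriction to the commutative algebra generated by $q$ shows that $W_q(P)\le S_m(P)$. This is the left inequality in (15).

Suppose $w=I_m(P)$ is finite. It is nonnegative because $1\in\mathcal Q(m)$. Let $q^*$ be log-optimum in $\mathcal Q(m)$, and let $\mu$ be its distribution under $P$. By Theorem 2 we have $m^*\le m$, the measure $\mu$ is carried by $(0,\infty)$, and
$$\int\log x\,d\mu=w,\qquad\int x^{-1}d\mu=m^*(1)\le1 .$$

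Identify the cyclic subspace generated by $q^*$ and $\xi$ with $L^2(\mu)$. Then $\xi=1$ and $\eta^*_t(x)=(x+t)^{-1}$. Define $T:L^2((0,\infty),dt)\to L^2(\mu)$ by
$$(T\alpha)(x)=\int_0^\infty\frac{\alpha(t)}{x+t}\,dt .$$
This operator is Hilbert-Schmidt, with squared norm $\int x^{-1}d\mu$. The operator $B=TT^*$, extended by zero to $H$, satisfies $m^*(a)=\mathrm{tr}(Ba)$ for $a\in\mathcal A$. The properties of relative entropy listed above give
$$S_m(P)\le S_{m^*}(P)\le-\langle\xi,\log B\,\xi\rangle .$$
We shall estimate the right side by means of the elementary bound
$$(B+s)^{-1}[T\alpha]\le\|\alpha\|^2\qquad(s>0).\tag{17}$$

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$, and let
$$\phi(x)=x^{\delta-1}(1+x)^{-\epsilon-\delta}\le x^{-1}.$$
For $z=\frac12+iy$, the function $\phi^z$ extends analytically to the plane cut along $(-\infty,0]$. It tends to zero at infinity and has integrable singularities at $0$ and $-1$. Cauchy's formula on a keyhole contour gives $\phi^z=T\alpha_y$, where
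$$\alpha_y(t)=\frac{\phi^z(-t-i0)-\phi^z(-t+i0)}{2\pi i}.$$
On the two edges of the cut, the argument of $\phi$ is $\pm\pi(1-\delta)$ for $t<1$ and $\pm\pi(1+\epsilon)$ for $t>1$. Consequently
$$\|\alpha_y\|^2\le\frac R{\pi^2}\cosh^2\big(\pi(1+\epsilon)y\big),\qquad R=\int_0^\infty t^{\delta-1}|1-t|^{-\epsilon-\delta}dt .$$
Substitute $1/t$ for $t$ on $(1,\infty)$, and use $t^{u-1}(1-t)^{v-1}\le t^{u-1}+(1-t)^{v-1}$ for $u,v>0$ and $0<t<1$. This gives
$$R=\int_0^1(t^{\delta-1}+t^{\epsilon-1})(1-t)^{-\epsilon-\delta}dt\le\frac1\epsilon+\frac1\delta+\frac2{1-\epsilon-\delta}.$$
Also, by Jensen's inequality,
$$-\int\log\phi\,d\mu=(1+\epsilon)w+(\epsilon+\delta)\int\log(1+x^{-1})\,d\mu\le(1+\epsilon)w+(\epsilon+\delta)\log2 .$$

Apply Lemma 5 on $L^2(\mu)$ with $A=(B+s)^{-1}$, use (17), and let $s\downarrow0$. Since $\log\cosh(\pi(1+\epsilon)y)\le\log\cosh(\pi y)+\epsilon\pi|y|$, the integrals (14) give
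$$S_m(P)\le(1+\epsilon)w+\log R+2-2\log2\pi+(3\epsilon+\delta)\log2 .\tag{18}$$

With $\epsilon=1/(w+6)$ and $\delta=1/3$ we have $R\le w+13$ and $\epsilon(w+3\log2)\le1$. As $3-2\log2\pi+\frac13\log2<0$, this proves (15). With $\epsilon=1/w$ and $\delta=w^{-1/2}$ for large $w$, (18) gives
$$G(w)\le\log w+3-2\log2\pi+O(w^{-1/2}).$$

**Proof of the lower bound in (16):** Let $\rho$ be a probability density with mean $1$ on a bounded interval $[0,b]$, bounded above and bounded away from zero there. Its differential entropy $h(\rho)$ can be made arbitrarily close to $1$ by truncating and rescaling the exponential density.

Let $\rho_w(u)=\rho(u/w)/w$, and let $\mu$ be the distribution of $x=e^u$ when $u$ has density $\rho_w$. Take for $\mathcal A$ all bounded operators on $L^2(\mu)$, for $P$ the vector state $\xi=1$, and for $q$ multiplication by $x$. The functional $m=m_q$ has density operator $B=TT^*$, with $T$ as above, and $m(1)\le1$ because $x\ge1$. Lemma 1 gives $I_m(P)=w$, while $S_m(P)=-\langle\xi,\log B\,\xi\rangle$.

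The Fourier transform of $\beta$ is $(u/2)/\sinh(u/2)$. Hence the kernel of $B$ is
$$\int_0^\infty\frac{dt}{(x+t)(x'+t)}=\frac{\log x-\log x'}{x-x'}=\frac1{\sqrt{xx'}}\int\beta(s)\,(x/x')^{is}\,ds .$$
Let $\phi(x)=x/\rho_w(\log x)$. Then $\int\log\phi\,d\mu=w+\log w+h(\rho)$, and
$$B[\phi^{1/2+iy}\xi]=\int\beta(s)\Big|\int_0^{bw} e^{i(y-s)u}\rho_w(u)^{1/2-iy}du\Big|^2ds=2\pi\int\beta(y-v/w)\,g_y(v)\,dv,$$
where
$$g_y(v)=\frac1{2\pi}\Big|\int_0^b e^{ivu}\rho(u)^{1/2-iy}du\Big|^2 .$$
By Plancherel's theorem, $g_y$ is a probability density, and it does not depend on $w$. So $B[\phi^{1/2+iy}\xi]$ is at most $\pi^2$ and tends to $2\pi\beta(y)$ as $w\to\infty$.

Apply Lemma 5 with $A=B+s$ and let $s\downarrow0$. Fatou's lemma and (14) then give
$$\limsup_{w\to\infty}\big[w+\log w+h(\rho)-S_m(P)\big]\le\int\beta(y)\log\big(2\pi\beta(y)\big)\,dy=2\log2\pi-2 .$$
Thus $\liminf_{w\to\infty}[G(w)-\log w]\ge h(\rho)+2-2\log2\pi$. Letting $h(\rho)\to1$ completes the proof. ∎

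### C. Growth rates and relative entropy rates

**Theorem 5.** *For each $n$ let $P_n$ be a normal state on a von Neumann algebra $\mathcal A_n$. Assume one of the following.*

*(i). $\mathcal Q_n$ is a convex family of selections containing the identity, and $\mathcal M_n$ is its polar.*

*(ii). $\mathcal M_n$ is a convex family of normal states with $I_{\mathcal M_n}(P_n)<\infty$, and $\mathcal Q_n$ is its polar.*

*Put $W_n=W_{\mathcal Q_n}(P_n)$ and $S_n=\inf_{m\in\mathcal M_n}S_m(P_n)$. Then*
$$W_n\le S_n\le W_n+\log(W_n+13).$$
*In particular, $W_n/n$ and $S_n/n$ have the same lower limit and the same upper limit.*

**Proof:** In both cases $m(1)\le1$ on $\mathcal M_n$. Theorem 2 in case (i), and Theorem 3 in case (ii), give $W_n=I_{\mathcal M_n}(P_n)$. Take the infimum over $\mathcal M_n$ in (15). Along any subsequence on which $W_n/n$ converges in $[0,\infty]$, the resulting bounds force $S_n/n$ to the same limit. ∎

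No relation between the problems for different $n$ is required. Theorem 5 concerns expected logarithms of capital. The identification of relative entropy rates with the error exponents of tests is a separate question, which is treated for von Neumann algebras in [4] [13].
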